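# Random block coordinate methods for inconsistent convex optimisation without saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a randomised block coordinate method for minimising a convex composite function over those points of its domain that violate a linear system least. If the objective is semi-algebraic, or more generally tame, existence of a solution is the only further hypothesis. The problem may be infeasible, lack multipliers, have a duality gap and have an unbounded solution set. Almost surely, the iterates converge to a deterministic solution, the excess squared residual is $O(k^{-2-2\beta})$, and the objective exceeds the optimal value by at most $O(k^{-1-\beta})$. Here $k$ counts block iterations and $\beta>0$ depends on the problem but is not an input. On arbitrary data with a saddle point, the same method retains the rates $O(k^{-2})$ and $O(k^{-1})$ of Staudigl and Jacquot. A three-dimensional cone program shows that their algorithm cannot dispense with the saddle point.

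## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal X}\{\Psi(x):=\Phi(x)+R(x)\},\qquad \mathcal X:=\operatorname*{argmin}_{x\in\operatorname{dom}R}\Big\{h(x):=\tfrac12\|Ax-b\|^2\Big\}.\tag{P}$$

The variable $x=(x_1,\dots,x_d)\in\mathbb R^m$ consists of $d$ blocks. The function $\Phi$ is convex with Lipschitz gradient, and $R(x)=\sum_i r_i(x_i)$ with each $r_i$ proper, convex and lower semi-continuous. We write $h^*$ for the minimum of $h$ on $\operatorname{dom}R$, $\Psi^*$ for the optimal value and $\mathcal X^*$ for the solution set.

When $\operatorname{dom}R$ contains an unconstrained minimiser of $h$, this is the problem of Staudigl and Jacquot [1]. Their main theorem assumes a saddle point of the Lagrangian of the normal equations. It states that their iterates converge almost surely, and that an averaged sequence satisfies $h-h^*=O(k^{-2})$ and $|\Psi-\Psi^*|=O(k^{-1})$. The saddle point assumption excludes the following situations.

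**Example 1 (Unmet demand).** Let $r_i$ be the indicator function of the capacity set of agent $i$, and let $Ax=b$ balance supply and demand. Typically $A$ is surjective, so the normal equations reduce to $Ax=b$. If demand exceeds capacity, there is no saddle point. Problem (P) then asks for the cheapest allocation among those of least imbalance.

**Example 2 (A degenerate cone program).** Let $R$ be the indicator function of
$$\mathcal K=\{u\in\mathbb R^3: u_1,u_2\ge0,\ u_3^2\le 2u_1u_2\},$$
and take $\Phi(u)=-u_3$, $Au=u_1$ and $b\le0$. Then $\mathcal X^*=\{(0,t,0):t\geq0\}$ and $\Psi^*=0$. Yet $\Psi+Sh$ is unbounded below for every penalty parameter $S$.

### 1.1 Related Methods

**Primal-dual coordinate methods.** Malitsky [3] interpreted the Chambolle–Pock algorithm [2] as a primal penalty method, and Luke and Malitsky [4] randomised it. Without multipliers, but with bounded $\mathcal X^*$ and an objective bounded below, they obtain optimal cluster points and $h-h^*=o(k^{-1})$. Bilenne [5] allows general samplings. For strongly convex objectives he obtains $h-h^*=O(k^{-4})$ with a multiplier and $O(k^{-2})$ without one. In all these results, $\operatorname{dom}R$ must meet the set of unconstrained minimisers of $h$.

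**Infeasible and degenerate programs.** The augmented Lagrangian method solves the closest feasible problem for quadratic programs [6] and, under further hypotheses, for general convex programs [7]. The rates there count solved subproblems. When there is a duality gap, standard regularisations of a semidefinite program can converge to a value between the primal and dual optima [8].

**Penalty and bilevel methods.** Problem (P) is a simple bilevel problem. Random block iterative regularisation appears in [9]. Boţ, Chenchene, Csetnek and Hulett [10] prove convergence of the iterates and an $o(k^{-2})$ inner rate for a deterministic method. They assume a qualification condition and a growth condition to which the parameters are matched. The methods of [11,12] tune the penalty to the exponent of a Hölderian error bound. Bisection methods [13,14] need no error bound, and their one-sided objective rate is of better order than ours. They lose logarithmic factors in the residual, use a bounded domain or projections onto sublevel sets, and give no convergent sequence of iterates.

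**Accelerated coordinate descent.** Our inner routine is the method of Fercoq and Richtárik [15], in the arbitrary sampling form of Qu and Richtárik [16]. It was combined with increasing penalties in [17] and with restarts in [18]. That restarts can turn error bounds into faster rates is well known [19].

### 1.2 Contribution

We give one algorithm, valid for every proper sampling, with the following guarantees.

1. On every solvable tame problem, the iterates converge almost surely, $h-h^*=O(k^{-2-2\beta})$ and $\Psi-\Psi^*\le O(k^{-1-\beta})$ for some $\beta>0$. Moreover, $|\Psi-\Psi^*|$ tends to zero at a polynomial rate (Theorem 7(a)). This covers all semidefinite and second-order cone programs for which (P) has a solution.
2. Under the hypotheses of [1], it has the rates proved there, and its limit is the solution nearest to the starting point (Theorem 7(b)).
3. On solvable strongly convex tame problems, the residual decays polynomially faster than the $O(k^{-2})$ bound of [5] (Theorem 8).

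The algorithm is given no error bound exponent and no bound on the size of a solution. We know of no earlier first-order method, even a deterministic one, with the first guarantee.

The method follows a penalty path with a Tikhonov term. Convergence of such paths in the presence of a saddle point goes back to Browder [20], and tameness was used to prove convergence of central paths in [21]. Our main observation is that the objective has a critical weight, of order $N^\gamma$ against a penalty $N^2$. At this weight the path stays bounded, even across a duality gap. The rational number $\gamma$ can be identified exactly at asymptotically negligible cost, by a test in the spirit of Morozov's discrepancy principle.

### 1.3 Organisation of this paper

Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 contains the convergence analysis. Section 5 returns to the power system model of [1]. The appendices collect facts on tame functions and analyse the parameter policy.

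## 2 Preliminaries

### 2.1 Block structure and random sampling

A *proper sampling* is a random set $\mathcal I\subseteq\{1,\dots,d\}$ with $\pi_i:=\mathbb P(i\in\mathcal I)>0$ for all $i$. Put $\underline\pi=\min_i\pi_i$ and $P=\operatorname{blkdiag}(\pi_i^{-1}I)$, and let $E$ be the coordinate projection onto the blocks in $\mathcal I$. For $Q\succ0$ we write $\langle x,y\rangle_Q=\langle Qx,y\rangle$ and $\|x\|_Q^2=\langle x,x\rangle_Q$.

Fix $B=\operatorname{blkdiag}(B_i)\succ0$ such that

$$\mathbb E f(x+PEs)\le f(x)+\langle\nabla f(x),s\rangle+\tfrac12\|s\|_{PB}^2\qquad\text{for all }x,s\text{ and }f\in\{\Phi,h\}.\tag{1}$$

The identity times a common Lipschitz constant of $\nabla\Phi$ and $\nabla h$ always qualifies. If one block is drawn at a time, blockwise Lipschitz constants suffice. We set
$$W=P^2B,\qquad |x|=\|x\|_W.$$
Let $\mu\ge0$ be such that $R-\frac\mu2|\cdot|^2$ is convex. The choice $\mu=0$ is always allowed.

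### 2.2 The anchored penalty function

The following assumption is in force throughout.

**Assumption 1.** $\mathcal X^*\neq\emptyset$.

Put $\psi=\Psi-\Psi^*$ and $\bar h=h-h^*$. Then $\bar h\ge0$ on $\operatorname{dom}R$, and $\mathcal X^*=\{\psi\le0,\ \bar h\le0\}$ is closed and convex. Fix a starting point $a\in\operatorname{dom}R$. Let $x^\circ$ be its $|\cdot|$-projection onto $\mathcal X^*$, and put $G^\circ=\frac12|x^\circ-a|^2$. For $\lambda,N>0$ define

$$G_N=N^2\bar h+\tfrac12|\cdot-a|^2,\qquad F_{\lambda,N}=\lambda\psi+G_N,\qquad e_{\lambda,N}=F_{\lambda,N}-\min F_{\lambda,N}.$$

The algorithm uses these functions only up to additive constants, so it needs neither $\Psi^*$ nor $h^*$. The unique minimiser $p(\lambda,N)$ of $F_{\lambda,N}$ satisfies

$$\min F_{\lambda,N}\le G^\circ,\qquad e_{\lambda,N}(x)\ge\tfrac{1+\lambda\mu}{2}\,|x-p(\lambda,N)|^2.\tag{2}$$

### 2.3 On saddle points and tame data

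We need only one of the next two assumptions. The first is the hypothesis of [1].

**Assumption 2 (Saddle point).** There is a pair $(x^*,y^*)$ with $A^\top Ay^*\in\partial\Psi(x^*)$ and $A^\top(Ax^*-b)=0$.

**Assumption 3 (Tameness).** For every closed ball $\mathbb B$, the set $\{(x,t)\in\mathbb B\times\mathbb R:\Psi(x)\le t\}$ is globally subanalytic.

Assumption 3 holds whenever $R$ is semi-algebraic and $\Phi$ is semi-algebraic or real analytic. It places no condition on $A$ or $b$.

Below, $C$ denotes a constant that may change from line to line but does not depend on $x,N,j$ or $k$. In almost sure statements, constants may depend on the sample path. We write $u_j\asymp v_j$ if $u_j=O(v_j)$ and $v_j=O(u_j)$.

## 3 Parallel block coordinate algorithm

The inner routine updates three sequences, as in [1], but keeps the penalty fixed.

> **Algorithm 1:** $\mathrm{BCD}(s;\lambda,N,K)$, for $s\in\operatorname{dom}R$
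>
> Put $f=\lambda\Phi+N^2h$, $\ \varphi=\lambda R+\frac12|\cdot-a|^2=\sum_i\varphi_i$, $\ L=\lambda+N^2$, $\ t_0=2/\underline\pi$ and $x^0=w^0=s$. For $t=0,\dots,K-1$:
>
> 1. Set $\theta_t=2/(t+t_0)$ and $z^t=(1-\theta_t)w^t+\theta_tx^t$.
> 2. Draw an independent copy $\iota_t$ of $\mathcal I$. Keep $x_i^{t+1}=x_i^t$ for $i\notin\iota_t$. For $i\in\iota_t$ set
> $$x_i^{t+1}=\operatorname*{argmin}_u\Big\{\varphi_i(u)+\langle\nabla_if(z^t),u\rangle+\tfrac{L\theta_t}{2\pi_i}\|u-x_i^t\|_{B_i}^2\Big\}.$$
> 3. Set $w^{t+1}=z^t+\theta_tP(x^{t+1}-x^t)$.
>
> Return $w^K$.

Each active block evaluates one partial gradient and one proximal map of $r_i$. A *standard run* has length

$$K(\lambda,N)=\Big\lceil 8\sqrt{(\lambda+N^2)/(1+\lambda\mu)}+8/\underline\pi\Big\rceil .$$

The full method works in epochs. Each epoch chooses the weight of the objective by solving much easier penalised problems. It then advances along the penalty path, and finally uses its warm start to reach a point further along the path.

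> **Algorithm 2:** Calibrated block coordinate method
>
> Put $s_0=q_0=a$. For $j=1,2,\dots$, with $N_j=2^j$ and $n_j=2^{j/3}$:
>
> **Calibration.** Let $Q_j$ be the set of fractions in $[0,1]$ with denominator at most $\sqrt j$. For each $\lambda=c\,n_j^\xi$ with $\xi\in Q_j$ and $c\in\{1,\dots,2j\}$, perform $j^2$ standard runs with parameters $(\lambda,n_j)$. The first starts at $a$ and each later one at the preceding output. Call the result $\tilde p_j(\lambda)$, and put $g_j(\lambda)=G_{n_j}(\tilde p_j(\lambda))$. Set
> $$\gamma_j=\max\{\xi\in Q_j:\ g_j(n_j^\xi)\le g_j(1)+j\},$$
> $$c_j=2\min\{c\in\{1,\dots,j\}:\ g_j(c\,n_j^{\gamma_j})\ge g_j(n_j^{\gamma_j})+1/j\},$$
> except that $c_j=1$ if $\gamma_j=1$ or the last set is empty. With $1/0=\infty$, set
> $$q_j=\tilde p_j(c_jn_j^{\gamma_j}),\qquad \kappa_j=1+\min\{N_j^{1/4},|q_j-q_{j-1}|^{-1}\},\qquad M_j=\kappa_jN_j.$$
>
> **Tracking.** With $\lambda_j=c_jN_j^{\gamma_j}$ and $K_j=K(\lambda_j,N_j)$, compute $s_j=\mathrm{BCD}(s_{j-1};\lambda_j,N_j,K_j)$.
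>
> **Refinement.** If $\mu>0$, report $o_j=s_j$. If $\mu=0$, compute $v_j=\mathrm{BCD}(s_j;c_jM_j^{\gamma_j},M_j,K_j)$ and put $T_j=N_j\psi+3N_j^2\bar h$. Report $o_j=v_j$ if
> $$|v_j-s_j|\le1/j\quad\text{and}\quad\big[\gamma_j<1\ \text{ or }\ T_j(v_j)\le T_j(s_j)+1\big],\tag{3}$$
> and report $o_j=s_j$ otherwise.

Every run uses its own independent draws. The counter $k$ includes **all** iterations of Algorithm 1, in all three stages. Apart from these, epoch $j$ needs $O(j^2)$ function evaluations. After $k$ iterations, $\bar w^k$ denotes the latest reported point and $(x^k,w^k)$ the latest iterates of a tracking run.

### 3.1 Relation to primal-dual methods

With one block and constant scalar step sizes, the method of [1] is the Chambolle–Pock algorithm. The next result shows that a change of algorithm is necessary.

**Proposition 1.** *In Example 2, the iterates*
$$u^{k+1}=\operatorname{proj}_{\mathcal K}\big(u^k-\tau(y^k,0,-1)\big),\qquad y^{k+1}=y^k+\sigma(2u_1^{k+1}-u_1^k-b)$$
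*have $\sup_k\|u^k\|=\infty$, for all $\sigma,\tau>0$ and all starting points.*

*Proof.* Put $D^k=u^{k+1}-u^k$. The cone $\mathcal K$ is self-dual, so $\operatorname{proj}_{\mathcal K}(z)-z\in\mathcal K$ for all $z$. Hence $D_2^k\ge0$ and
$$(D_3^k-\tau)^2\le2(D_1^k+\tau y^k)D_2^k.$$
Suppose that $(u^k)$ is bounded. Then $|y^k|\le C(k+1)$, and therefore
$$\frac{\tau^2-2\tau D_3^k}{k+1}\le CD_2^k.$$
The partial sums of $D_2^k$ are bounded. By summation by parts, so are those of $D_3^k/(k+1)$. This contradicts the divergence of the harmonic series. ∎

## 4 Convergence Analysis

In this section, at least one of Assumptions 2 and 3 holds. We first establish estimates valid for every $\mu\ge0$, and then treat $\mu=0$ and $\mu>0$ separately.

### 4.1 Lyapunov function and key estimates

The first lemma is the energy estimate of [15,16]. We include a proof because we need its supermartingale form.

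**Lemma 2.** *In Algorithm 1, write $p=p(\lambda,N)$, $e=e_{\lambda,N}$, $\nu=1+\lambda\mu$ and*
$$V=\frac{e(s)}{\underline\pi^2L}+\frac12|s-p|^2.$$
*Each $w_i^t$ is a convex combination of $x_i^0,\dots,x_i^t$, and for every $\eta>0$,*

$$\mathbb E\,e(w^K)\le\frac{4LV}{K^2},\qquad \mathbb P\Big(\max_{t\le K}|x^t-p|^2\ge\eta\Big)\le\frac{2V}\eta.\tag{4}$$

*For a standard run,*

$$\mathbb E\,e(w^K)\le\frac{4e(s)}{\underline\pi^2K^2}+\frac\nu{32}|s-p|^2\le\frac{e(s)}8.\tag{5}$$

*Proof.* We have
$$w_i^{t+1}=(1-\theta_t)w_i^t+\theta_t(1-\pi_i^{-1})x_i^t+\theta_t\pi_i^{-1}x_i^{t+1}.$$
Expanding this recursion gives weights on $x_i^0,\dots,x_i^{t+1}$ that sum to one. By induction, only the sign of the weight on $x_i^t$ needs checking. It is $1-\theta_0/\pi_i\ge0$ for $t=0$. For $t\ge1$ it is
$$(1-\theta_t)\theta_{t-1}/\pi_i+\theta_t(1-1/\pi_i)\ge\theta_t(1-\theta_t/\pi_i)\ge0.$$

Apply the same weights to the values $\varphi_i(x_i^l)$ and sum over $i$. This defines numbers $\hat\varphi_t\ge\varphi(w^t)$ with $\hat\varphi_0=\varphi(s)$. Let $\hat x$ be the result of updating every block in step 2, and let $\mathbb E_t$ denote expectation over $\iota_t$. Then

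$$\mathbb E_t\hat\varphi_{t+1}=(1-\theta_t)\hat\varphi_t+\theta_t\varphi(\hat x),$$
$$|x^t-p|^2-\mathbb E_t|x^{t+1}-p|^2=\|x^t-p\|_{PB}^2-\|\hat x-p\|_{PB}^2=:D_t.$$

Inequality (1), the minimising property of $\hat x$, and convexity of $f$ give, respectively,

$$\mathbb E_tf(w^{t+1})\le f(z^t)+\theta_t\langle\nabla f(z^t),\hat x-x^t\rangle+\tfrac{L\theta_t^2}2\|\hat x-x^t\|_{PB}^2,$$
$$\varphi(\hat x)+\langle\nabla f(z^t),\hat x-p\rangle+\tfrac{L\theta_t}2\|\hat x-x^t\|_{PB}^2\le\varphi(p)+\tfrac{L\theta_t}2D_t,$$
$$f(z^t)+\theta_t\langle\nabla f(z^t),p-x^t\rangle\le(1-\theta_t)f(w^t)+\theta_tf(p).$$

Thus $\hat e_t:=f(w^t)+\hat\varphi_t-f(p)-\varphi(p)\ge e(w^t)$ satisfies
$$\mathbb E_t\hat e_{t+1}\le(1-\theta_t)\hat e_t+\tfrac{L\theta_t^2}2D_t.$$
Divide by $L\theta_t^2$ and use $(1-\theta_t)/\theta_t^2\le(t+t_0-1)^2/4$. It follows that
$$V_t=\frac{(t+t_0-1)^2}{4L}\hat e_t+\frac12|x^t-p|^2$$
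is a non-negative supermartingale with $V_0\le V$. Taking expectations and applying the maximal inequality gives (4). Estimate (5) follows from (4), the definition of $K(\lambda,N)$ and (2). ∎

Next we measure how far the objective can drop when the constraint is relaxed. Define
$$\omega(N)=\max\{-\psi(x):\ |x-x^\circ|\le1,\ \bar h(x)\le N^{-2}\}.$$
The maximum is attained by lower semi-continuity, and $\omega$ is non-negative and bounded.

**Lemma 3.** *Either $\omega(N)=O(1/N)$, in which case we set $\gamma=1$, or $\omega(N)\sim\omega_0N^{-\gamma}$ with $\omega_0>0$ and a rational $\gamma\in(0,1)$.*

*Fix $c>0$, and abbreviate $F_N=F_{cN^\gamma,N}$, $e_N=e_{cN^\gamma,N}$ and $p_N=p(cN^\gamma,N)$. There is $C=C(c)$ such that, for $x\in\operatorname{dom}R$ and $M\ge N\ge1$,*

$$cN^\gamma\psi(x)\ge-\tfrac12G_N(x)-C,\qquad \min F_N\ge-C,\tag{6}$$
$$G_N(x)+cN^\gamma|\psi(x)|\le C(1+e_N(x)),\tag{7}$$
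$$e_M(x)\le C(M/N)^2(1+e_N(x)).\tag{8}$$

*In particular, $(p_N)$ is bounded and its cluster points as $N\to\infty$ lie in $\mathcal X^*$.*

*Proof.* Under Assumption 2 we have $\bar h(x)=\frac12\|A(x-x^*)\|^2$ and $\Psi(x)\ge\Psi(x^*)+\langle Ay^*,A(x-x^*)\rangle$. Hence $x^*\in\mathcal X^*$ and $\omega(N)\le\sqrt2\|Ay^*\|/N$.

Under Assumption 3, the function $\omega$ is definable in the sense of Appendix A. It tends to zero, since otherwise the maximisers would have a cluster point with $\psi<0$ and $\bar h\le0$. Fact A gives the stated alternative.

In both cases there is $\delta$ with $\omega(N)\le\delta N^{-\gamma}$ for all $N>0$. So $\psi\ge-\delta\bar h^{\gamma/2}$ at all points of $\operatorname{dom}R$ within distance one of $x^\circ$. For general $x\in\operatorname{dom}R$, put $\varrho=\max\{1,|x-x^\circ|\}$ and $x'=x^\circ+(x-x^\circ)/\varrho$. Convexity gives $\psi(x')\le\psi(x)/\varrho$ and $\bar h(x')\le\bar h(x)/\varrho$. By the weighted arithmetic-geometric mean inequality,
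$$cN^\gamma\psi(x)\ge-c\delta\varrho^{1-\gamma/2}\big(N^2\bar h(x)\big)^{\gamma/2}\ge-\tfrac12N^2\bar h(x)-(c\delta)^{2/(2-\gamma)}\varrho.$$
Since $(c\delta)^{2/(2-\gamma)}\varrho\le\frac14|x-a|^2+C$, this proves (6).

By (6) and (2), $\frac12G_N-C\le F_N\le G^\circ+e_N$. Together with $cN^\gamma\psi=F_N-G_N$, this gives (7). Finally,
$$e_M\le F_M+C\le(M/N)^2(G_N+cN^\gamma|\psi|)+C,$$
which gives (8). The last assertion is (7) at $x=p_N$, combined with lower semi-continuity. ∎

**Lemma 4.** *Use the notation of Lemma 3.*

*(a) Under Assumption 3, $p_N$ converges to some $\bar x\in\mathcal X^*$. Either $|p_N-\bar x|\sim\alpha_0N^{-\alpha}$ with $\alpha_0,\alpha>0$, or $p_N=\bar x$ for large $N$, in which case we set $\alpha=\infty$. Moreover, $\min F_N$ converges, and $G_N(p_N)=\Gamma(c)+O(N^{-\alpha'})$ for some $\alpha'>0$ and $\Gamma(c)\ge G^\circ$.*

*(b) Under Assumption 2 and with $c=1$, we have $p_N\to\bar x:=x^\circ$ and*
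$$\sum_j(1+\mu N_j)|p_{N_j}-p_{N_{j-1}}|^2<\infty.$$

*Proof.* (a) The path lies in a fixed ball, and $p_N$ is the unique minimiser of $F_N$ on that ball. Since $\gamma$ is rational, the coordinates of $p_N$ and the functions $\min F_N$ and $G_N(p_N)$ are definable in $N$. They are bounded, so they converge by Fact A. Applying Fact A to the distances from the limits gives the rates. Finally, $\Gamma(c)\ge\frac12|\bar x-a|^2\ge G^\circ$.

(b) Here $\gamma=1$ and $\bar h(x)=\frac12\|A(x-x^\circ)\|^2$. With $y_N=NA(p_N-x^\circ)$, optimality of $p_N$ reads

$$-A^\top y_N-N^{-1}W(p_N-a)\in\partial\Psi(p_N).\tag{9}$$

Put $\zeta_N=(p_N-a,y_N)$, and use the $W$-inner product in the first component. Then $G_N(p_N)=\frac12\|\zeta_N\|^2$, which is bounded by (7). Monotonicity of $\partial\Psi$ with modulus $\mu$, applied to (9) at $N$ and $2N$, gives
$$2N\mu|p_{2N}-p_N|^2\le\langle\zeta_{2N}-\zeta_N,2\zeta_N-\zeta_{2N}\rangle=\tfrac12\|\zeta_{2N}\|^2-\tfrac12\|\zeta_N\|^2-\tfrac32\|\zeta_{2N}-\zeta_N\|^2.$$
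Summability follows by telescoping.

Let $(p_N,y_N)\to(\bar p,\bar y)$ along a sequence $N\to\infty$. Then $\bar p\in\mathcal X^*$, so $A\bar p=Ax^\circ$. By (9), $-A^\top\bar y\in\partial\Psi(\bar p)$, and hence $-N\psi(p_N)\le\langle\bar y,y_N\rangle$. Testing (9) at $x^\circ$ gives
$$\langle p_N-a,p_N-x^\circ\rangle_W\le-N\psi(p_N)-\|y_N\|^2\le\langle\bar y-y_N,y_N\rangle\to0.$$
Thus $\langle\bar p-a,\bar p-x^\circ\rangle_W\le0$. The projection property gives $\langle x^\circ-a,\bar p-x^\circ\rangle_W\ge0$. Subtracting, we obtain $\bar p=x^\circ$. ∎

The calibration stage is analysed in Appendix B, where we prove the following.

**Lemma 5.** *There is a deterministic integer $c^*\ge1$, equal to $1$ if $\gamma=1$, with the following properties. Here $F_N$ and $\alpha$ refer to $c=c^*$.*

*(a) Almost surely, $\gamma_j=\gamma$ and $c_j=c^*$ for all large $j$.*

*(b) If $\gamma<1$, then $\lim_{N\to\infty}\min F_N<G^\circ$.*

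*(c) Under Assumption 3, almost surely $\kappa_j\asymp N_j^\beta$, where $\beta=\min\{1/4,\alpha/3\}$.*

From now on $c=c^*$. The calibration runs do not depend on the other runs, so we condition on a realisation of them for which Lemma 5 holds. Expectations in the rest of this section are conditional in this sense. By Fubini's theorem, the resulting almost sure statements also hold unconditionally.

For large $j$ we have $\lambda_j=c^*N_j^\gamma$. Thus $K_j\asymp N_j$ if $\mu=0$, and $K_j\asymp N_j^{1-\gamma/2}$ if $\mu>0$. Since $Q_j$ has $O(j)$ elements, calibration in epoch $j$ takes $O(j^4n_j)=o(N_j^{1/2})$ iterations. Consequently, while $o_j$ is the latest reported point,

$$k\asymp N_j\quad(\mu=0),\qquad\qquad k\asymp N_j^{1-\gamma/2}\quad(\mu>0).\tag{10}$$

Put
$$\nu_j=1+\mu c^*N_j^\gamma,\qquad \epsilon_j=e_{N_j}(s_j),\qquad \Delta_j=\nu_j|p_{N_j}-p_{N_{j-1}}|^2.$$
Each $s_j$ takes finitely many values in $\operatorname{dom}R$, so $\mathbb E\epsilon_j<\infty$.

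**Lemma 6.** *For all large $j$,*

$$\mathbb E\epsilon_j\le\tfrac13\mathbb E\epsilon_{j-1}+\Delta_j+C/N_j.\tag{11}$$

*If $\sum_j(\mathbb E\epsilon_{j-1}+\Delta_j)/\nu_j<\infty$, then $x^k\to\bar x$ and $w^k\to\bar x$ almost surely.*

*Proof.* By (8), (2) and $\nu_j\le2\nu_{j-1}$,
$$e_{N_j}(s_{j-1})\le C(1+\epsilon_{j-1}),\qquad \nu_j|s_{j-1}-p_{N_j}|^2\le8\epsilon_{j-1}+2\Delta_j.$$
Since $K_j^{-2}\le C/N_j$, estimate (5) gives
$$\mathbb E\epsilon_j\le(\tfrac14+C/N_j)\,\mathbb E\epsilon_{j-1}+\Delta_j+C/N_j,$$
which proves (11).

The same two bounds show that the quantity $V$ of the $j$-th tracking run has expectation at most $CN_j^{-2}+C(\mathbb E\epsilon_{j-1}+\Delta_j)/\nu_j$. If this is summable, then (4) and the Borel–Cantelli lemma show that the maximum of $|x^t-p_{N_j}|$ over that run tends to zero almost surely. Lemma 4 gives $x^k\to\bar x$. The convex combination property in Lemma 2 gives $w^k\to\bar x$. ∎

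### 4.2 The convex case

**Theorem 7.** *Let Assumption 1 hold, and run Algorithm 2 with $\mu=0$ and any proper sampling.*

*(a) Under Assumption 3 there are deterministic $\beta>0$, $\gamma\in(0,1]$ and $\bar x\in\mathcal X^*$ such that, almost surely:*

- *(i) $h(\bar w^k)-h^*=O(k^{-2-2\beta})$.*
- *(ii) $x^k$, $w^k$ and $\bar w^k$ converge to $\bar x$, and $|\bar w^k-\bar x|=O(k^{-\beta/2})$.*
- *(iii) $-O(k^{-\gamma(1+\beta)})\le\Psi(\bar w^k)-\Psi^*\le O(k^{-1-\beta})$.*

*If Assumption 2 holds as well, then $\gamma=1$ and $\bar x=x^\circ$.*

*(b) Under Assumption 2 alone, (i)–(iii) hold almost surely with $\beta=0$, $\gamma=1$ and $\bar x=x^\circ$.*

*Proof.* (a) Take $\gamma$, $\bar x$ and $\beta$ from Lemmas 3, 4 and 5. Since $\alpha\ge3\beta$ and $4\beta\le1$,
$$|p_N-\bar x|^2=O(N^{-4\beta}),\qquad \Delta_j+1/N_j=O(N_j^{-4\beta}).$$
As $2^{4\beta}/3<1$, recursion (11) yields $\mathbb E\epsilon_j=O(N_j^{-4\beta})$. By Lemma 6, $x^k$ and $w^k$ converge to $\bar x$.

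In the refinement run, $L\le C\kappa_j^2N_j^2$ and $K_j\ge N_j$. By (4), (8) and (2),
$$\mathbb E\,e_{M_j}(v_j)\le C\kappa_j^2\Big(\frac{1+\mathbb E\epsilon_j}{N_j^2}+\mathbb E\epsilon_j+|p_{N_j}-p_{M_j}|^2\Big)=O(N_j^{-2\beta}).$$
Therefore $\sum_jN_j^\beta(\epsilon_j+e_{M_j}(v_j))$ has finite expectation, and almost surely
$$\epsilon_j+e_{M_j}(v_j)=o(N_j^{-\beta}).$$
Now (2) and (7) give

$$|s_j-\bar x|+|v_j-\bar x|=O(N_j^{-\beta/2}),\qquad\bar h(v_j)=O(M_j^{-2}),\qquad|\psi(v_j)|=O(M_j^{-\gamma}).\tag{12}$$

We claim that test (3) is passed for all large $j$. Its first condition follows from (12), which settles the case $\gamma<1$. If $\gamma=1$, then $c^*=1$ and $T_j=F_{2N_j}-F_{N_j}$ on $\operatorname{dom}R$. By Lemma 4(a),
$$T_j(s_j)\ge\min F_{2N_j}-\min F_{N_j}-\epsilon_j\to0,$$
while $T_j(v_j)=O(1/\kappa_j)\to0$ by (12). This proves the claim.

Thus $o_j=v_j$ eventually, and $M_j\asymp k^{1+\beta}$ by (10) and Lemma 5(c). So (12) proves (i), (ii) and $|\psi(\bar w^k)|=O(k^{-\gamma(1+\beta)})$.

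It remains to prove the upper bound in (iii) when $\gamma<1$. We have
$$c^*M_j^\gamma\psi(v_j)=F_{M_j}(v_j)-G_{M_j}(v_j)\le\min F_{M_j}+e_{M_j}(v_j)-\tfrac12|v_j-a|^2.$$
The right-hand side tends to $\lim_N\min F_N-\frac12|\bar x-a|^2$. This limit is negative by Lemma 5(b), because $\frac12|\bar x-a|^2\ge G^\circ$. Hence in this case $\Psi(\bar w^k)<\Psi^*$ for all large $k$.

The final assertion of (a) follows from Lemmas 3 and 4(b).

(b) Here $\gamma=c^*=1$. Lemma 4(b) and (11) give $\sum_j(\mathbb E\epsilon_j+\Delta_j)<\infty$. Almost surely, therefore, $\epsilon_j\to0$, and $s_j$, $x^k$ and $w^k$ converge to $x^\circ$.

For large $j$, whichever point is reported, (3) and (7) give
$$|o_j-s_j|\le1/j,\qquad T_j(o_j)\le T_j(s_j)+1\le C.$$
Thus $o_j\to x^\circ$ and $F_{N_j}(o_j)\le T_j(o_j)+\frac12|o_j-a|^2\le C$. By (6), $e_{N_j}(o_j)\le C$. The rates follow from (7) and (10). ∎

### 4.3 The strongly convex case

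For $\mu>0$ the solution is unique and the epochs are shorter.

**Theorem 8.** *Let Assumption 1 hold, and run Algorithm 2 with $\mu>0$ and any proper sampling. Under Assumption 3, almost surely $x^k,w^k\to x^\circ$ and*
$$h(\bar w^k)-h^*=O\big(k^{-4/(2-\gamma)}\log^2k\big),$$
$$|\Psi(\bar w^k)-\Psi^*|+|\bar w^k-x^\circ|^2=O\big(k^{-2\gamma/(2-\gamma)}\log^2k\big).$$
*Under Assumption 2, with or without Assumption 3, the same holds with the bounds $O(k^{-4})$ and $O(k^{-2})$, respectively.*

*Proof.* By (2) and (6), $\nu_j|p_{N_j}-x^\circ|^2\le2e_{N_j}(x^\circ)\le C$. Hence $\Delta_j\le C$, and (11) gives $\mathbb E\epsilon_j\le C$. Since $\nu_j$ grows geometrically, Lemma 6 gives convergence of $x^k$ and $w^k$.

The series $\sum_jj^{-2}\epsilon_j$ has finite expectation, so $\epsilon_j=o(j^2)$ almost surely. Under Assumption 2, Lemma 4(b) and (11) improve this to $\epsilon_j\to0$. Finally, (7) and (2) give
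$$N_j^2\bar h(s_j)+N_j^\gamma\big(|\psi(s_j)|+|s_j-x^\circ|^2\big)\le C(1+\epsilon_j),$$
and (10) converts this into the stated bounds. ∎

## 5 Application to power systems

In the relaxed optimal power flow model of [1, Section 5], one block belongs to the network operator and one to each load aggregator. The local constraint sets are described by linear and second-order cone constraints. The system $Ax=b$ expresses conservation of active and reactive power.

Each conservation equation contains a net consumption variable that occurs in no other equation of this system. So $A$ is surjective, and Assumption 2 requires that the demand can be met exactly. Theorem 7 also covers an overloaded network.

**Corollary 9.** *Let each $r_i$ be the indicator function of a non-empty compact convex semi-algebraic set, and let $\Phi$ be a convex quadratic. For every $A$ and $b$, the conclusions of Theorem 7(a) hold. The imbalance $A\bar w^k-b$ converges almost surely to the attainable imbalance of least norm, at the rate $O(k^{-1-\beta})$.*

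*Proof.* Assumption 1 follows from compactness, and Assumption 3 from semi-algebraicity. Since $\bar x$ minimises $h$ on $\operatorname{dom}R$, we have $\langle A\bar x-b,A(x-\bar x)\rangle\ge0$ there. Hence $\|A(x-\bar x)\|^2\le2\bar h(x)$, and Theorem 7(a)(i) applies. ∎

Compactness holds in the power flow model once finite bounds are imposed on all variables. The sampling used in [1], which activates the operator together with one random aggregator, is proper.

## 6 Conclusion

For tame data, solvability of (P) suffices for a random block coordinate method to converge almost surely. The residual and the excess of the objective over its optimal value then decay polynomially faster than the bounds of [1].

The results are asymptotic. The exponents $\beta$ and $\gamma$, the constants, and the epoch from which calibration is exact all depend on the instance, and we do not claim that the exponents are optimal. The calibration stage is designed for the proof and has not been tested numerically. Objectives that satisfy neither Assumption 2 nor Assumption 3, such as entropies in problems without a multiplier, are not covered.

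## Appendix A. General facts

Call a set or function *definable* if the set, or the graph of the function, is globally subanalytic. We use the following results from [22,23].

**Fact A.** *The definable sets include the semi-algebraic sets and the graphs of real analytic functions on $\mathbb R^m$ restricted to closed balls. They are closed under finite unions, complements, products and projections, and hence under first-order definitions with real parameters. A definable function $u:(N_0,\infty)\to\mathbb R$ either vanishes for all large $N$ or satisfies $u(N)\sim u_0N^{\chi}$ for some $u_0\ne0$ and $\chi\in\mathbb Q$.*

In particular, a bounded definable function has a limit at infinity and approaches it at a polynomial rate.

## Appendix B. Parameter policy for the calibrated algorithm

We first show that an excessive weight on the objective is visible in $G_N$.

**Lemma 10.** *If $\gamma<1$, there are $C$ and $N_0$ such that*
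$$G_N\big(p(cN^\gamma,N)\big)\ge\omega_0c^{\gamma/2}-C\qquad\text{for all }N\ge N_0\text{ and all real }c\in[1,N].$$

*Proof.* Let $p=p(cN^\gamma,N)$, and let $x'$ attain $\omega(N/\sqrt c)$. Since $N/\sqrt c\ge\sqrt N$, for large $N$ we have, uniformly in $c$,
$$N^\gamma\psi(x')\le-\tfrac{\omega_0}2c^{\gamma/2},\qquad G_N(x')\le c+C.$$
Divide the inequality $cN^\gamma\psi(p)\le F_{cN^\gamma,N}(p)\le F_{cN^\gamma,N}(x')$ by $c$. This gives
$$N^\gamma\psi(p)\le-\tfrac{\omega_0}2c^{\gamma/2}+C.$$
On the other hand, (6) with constant $1$ in place of $c$ gives $N^\gamma\psi(p)\ge-\frac12G_N(p)-C$. The claim follows. ∎

**Proof of Lemma 5.**

*Choice of $c^*$ and part (b).* If $\gamma=1$, put $c^*=1$. If $\gamma<1$, then Assumption 3 holds, and Lemma 10 shows that $\Gamma(c)\to\infty$ as $c\to\infty$. Let $c'$ be the least positive integer with $\Gamma(c')>\Gamma(1)$, and put $c^*=2c'$. With $p'=p(c'N^\gamma,N)$, inequality (2) gives
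$$\min F_{c^*N^\gamma,N}\le F_{c^*N^\gamma,N}(p')=2F_{c'N^\gamma,N}(p')-G_N(p')\le2G^\circ-G_N(p').$$
The right-hand side tends to $2G^\circ-\Gamma(c')$. This is less than $G^\circ$, because $\Gamma(c')>\Gamma(1)\ge G^\circ$.

*Accuracy of the calibration runs.* Write $n=n_j$. There are $O(j^2)$ trial weights, and each satisfies $1\le\lambda\le2jn\le Cn^2$. Since $\psi$ has an affine minorant, $\lambda\psi+\frac14|\cdot-a|^2\ge-C\lambda^2$. Hence $F_{\lambda,n}\ge\frac12G_n-C\lambda^2$ on $\operatorname{dom}R$. Together with (2), this gives

$$e_{\lambda,n}(a)\le Cn^4,\qquad|p(\lambda,n)-a|\le Cn^2,\qquad G_n(p(1,n))\le C.\tag{13}$$

By (5), $\mathbb E\,e_{\lambda,n}(\tilde p_j(\lambda))\le Cn^48^{-j^2}$. By (2), Markov's inequality and a union bound, the estimate

$$|\tilde p_j(\lambda)-p(\lambda,n)|\le2^{-j^2}\quad\text{for all trial weights }\lambda\tag{14}$$

fails with probability at most $Cj^2n^42^{-j^2}$. These probabilities are summable, so almost surely (14) holds for all large $j$. On a ball of radius $Cn^2$ about $a$, the quadratic $G_n$ has Lipschitz constant $O(n^4)$. Therefore, uniformly over the trial weights,

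$$g_j(\lambda)=G_n(p(\lambda,n))+o(1/j).\tag{15}$$

*Part (a).* For large $j$, the rational number $\gamma$ belongs to $Q_j$. By (7), (13) and (15), both $g_j(n^\gamma)$ and $g_j(1)$ are bounded. So $\xi=\gamma$ passes the test defining $\gamma_j$. If $\gamma=1$, this gives $\gamma_j=c_j=1$.

Suppose $\gamma<1$, and let $\ell$ be its denominator. Every $\xi\in Q_j$ with $\xi>\gamma$ satisfies $\xi-\gamma\ge1/(\ell\sqrt j)$. Lemma 10 with $c=n^{\xi-\gamma}\le n$, together with (15), gives
$$g_j(n^\xi)\ge\omega_0\,2^{\gamma\sqrt j/(6\ell)}-C.$$
For large $j$ this exceeds $g_j(1)+j$. Hence $\gamma_j=\gamma$.

For each integer $1\le c\le c'$, Lemma 4(a) and (15) give
$$g_j(cn^\gamma)-g_j(n^\gamma)=\Gamma(c)-\Gamma(1)+o(1/j).$$
For large $j$, this is below $1/j$ when $c<c'$ and above $1/j$ when $c=c'$. Hence $c_j=2c'=c^*$.

*Part (c).* By (a) and (14), $|q_j-p_{n_j}|\le2^{-j^2}$ for large $j$. If $\alpha=\infty$, it follows that $\kappa_j=1+N_j^{1/4}$ eventually. Otherwise,
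$$|p_{n_j}-\bar x|\sim\alpha_0n_j^{-\alpha},\qquad |p_{n_{j-1}}-\bar x|\sim2^{\alpha/3}\alpha_0n_j^{-\alpha}.$$
The triangle inequality and its reverse give $|q_j-q_{j-1}|\asymp n_j^{-\alpha}=N_j^{-\alpha/3}$. In both cases $\kappa_j\asymp N_j^\beta$. ∎
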